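# Sharp minimax exponents for the membership mismatch in degree-corrected multilayer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the fraction $q$ of nodes whose community differs between two layers of a multilayer degree-corrected blockmodel. We assume a fixed, known number of communities of comparable size, connectivities of comparable order, separated connection profiles, and an average degree above a large constant. The connectivity matrices and degree parameters are unknown, and the population degrees lie anywhere in a known range $[d,D]$.

Suppose that $\log n\ll D\le n^{o(1)}$. The minimax error is $\exp\{-(2+o(1))\sqrt{d\log n}\}$ when $1/\log n\ll d\ll\log n$, and it does not vanish when $d=O(1/\log n)$. When $d\sim c\log n$, an error of $n^{-1/2+o(1)}$ is attainable if and only if $c\ge c_*$, where $c_*\in(0.077,\pi^{-2}]$ is a universal constant. For $c<c_*$ the exact exponent is given by an obstacle problem, which we solve in closed form for $c\le1/(\pi^2+4)$. We also find the exact exponent for fixed $d<D$, where no polynomial rate is possible. A polynomial-time estimator comes arbitrarily close to each exponent.

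## 1 Introduction

The layers of a multilayer network share their nodes but need not share their communities. Let $q_{ls}$ be the fraction of nodes whose memberships in layers $l$ and $s$ differ, after the best relabelling. This mismatch governs how much one layer can borrow from another. Shen and Wang (2026) turn auxiliary layers into nodal covariates and bound the misclustering rate of layer $l$ by a multiple of $\bar q_l+(\log n)^{-2}$, where $\bar q_l$ averages $q_{ls}$ over $s\ne l$. In applications the mismatch is unknown, and layers are compared through their estimated memberships. We ask how accurately the mismatch itself can be learned.

Degree heterogeneity makes this question difficult. A node of population degree $d$ is isolated with probability about $e^{-d}$, and its label is then invisible in that layer. If a constant fraction of nodes have bounded degree, as Shen and Wang allow, the memberships cannot be estimated consistently. The isolated nodes cannot be dropped either, because the nodes that change community may be the ones with low degree.

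Our approach is to treat the mismatched isolated nodes as unseen species. We convert each layer into covariates whose conditional means, given the observed degree, depend only on the community. We then reweight the nodes by their observed degrees, so that the visible nodes account for the invisible ones. A reduction in the opposite direction shows that this loses nothing in the exponent.

Under the assumptions of Section 3.1, with population degrees in $[d,D]$, the minimax error is as follows. The first four rows assume $\log n\ll D\le n^{o(1)}$.

| Degree range | Minimax error |
|---|---|
| $d=O(1/\log n)$ | bounded away from zero |
| $1/\log n\ll d\ll\log n$ | $\exp\{-(2+o(1))\sqrt{d\log n}\}$ |
| $d\sim c\log n$, $0<c<c_*$ | $n^{-\Psi(c)+o(1)}$, with $\Psi(c)<1/2$ |
| $d\sim c\log n$, $c\ge c_*$ | at most $n^{-1/2+o(1)}$ |
| fixed $d<D$ | $\Big(\frac{\sqrt D-\sqrt d}{\sqrt D+\sqrt d}\Big)^{(1+o(1))\log n/\log\log n}$ |

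Earlier theory for layers with different memberships concerns recovery and testing. Chen, Liu and Ma (2022) obtain minimax misclustering rates for two communities, and Gong, Huang and Li (2026) obtain detection and weak recovery thresholds. Gangrade et al. (2019) test for changes in a balanced two-community model without degree correction. Brahma, Agterberg and Chen (2026) test whether two networks have the same leading subspace. Gao, Witten and Bien (2022) test independence of two membership vectors, building on the degree conditioning of Amini et al. (2013), which we also use. These works do not give the minimax error for the mismatch under unknown degree heterogeneity.

The closest technical work is on estimating the unseen. For the support size of a distribution, Valiant and Valiant (2011) found the order of the sample complexity. Wu and Yang (2019) found the minimax error up to constant factors in the exponent, using Chebyshev polynomials. Polyanskiy and Wu (2019) developed the duality between linear estimators and moduli of continuity, and bounded such moduli by complex analysis, following Moitra and Saks (2013). We use these ideas. To our knowledge, the exact exponents under wide heterogeneity are new even for the scalar Poisson problem to which we reduce.

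Our contributions are the following.

- First, we construct a polynomial-time estimator of the joint membership table of two layers. It needs neither consistent clustering nor knowledge of the connectivity matrices.
- Second, we reduce the network problem, in both directions, to a scalar extremal problem. The exponents therefore do not depend on the number of communities or layers, or on the separation constant.
- Third, we determine the exponent of that scalar problem, which gives the table above.
- Finally, we show that testing exact agreement can be far easier than estimation. A mismatch of $n^{-1/2+\epsilon}$ is detectable whenever $n^{-o(1)}\le d\le D\le n^{o(1)}$.

## 2 Covariate construction and mismatch estimation

### 2.1 Heterogeneous multilayer networks

We observe $L\ge2$ independent undirected graphs on $[n]$. In layer $l$, the entries $A^{(l)}_{ij}$, $i<j$, are independent Bernoulli variables with means
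$$P^{(l)}_{ij}=\theta^{(l)}_i\theta^{(l)}_jB^{(l)}_{\pi^{(l)}(i)\pi^{(l)}(j)}.$$
The memberships $\pi^{(l)}\in[K]^n$, the positive degree parameters $\theta^{(l)}$ and the symmetric matrices $B^{(l)}$ are deterministic and unknown. Call the two layers of interest 1 and 2. Their membership table and mismatch are
$$\Gamma_{ab}=\frac1n\big|\{i:\pi^{(1)}(i)=a,\ \pi^{(2)}(i)=b\}\big|,\qquad q=1-\max_{\kappa\in\mathfrak S_K}\sum_a\Gamma_{a\kappa(a)}.$$

We drop the superscript when discussing one layer. Let $\mathcal I_a$ be community $a$ and let $k_i$ be the observed degree of node $i$. Its population degree is $\lambda_i=\sum_{j\in[n]}P_{ij}$, and $\bar\lambda$ is the average of the $\lambda_i$. For $i\in\mathcal I_a$, the probability vector $p_a=(P_{ij}/\lambda_i)_{j\in[n]}$ depends only on $a$. We call it the *profile* of community $a$.

The procedure takes as input $K$ and bounds $d\le\lambda_i\le D$. Put $k_{\max}=\lceil8D+\log^2n\rceil$ and $\mathrm{po}_\lambda(k)=e^{-\lambda}\lambda^k/k!$.

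### 2.2 Degree-free covariates

Given its degree, the neighbours of a node in $\mathcal I_a$ are nearly independent draws from $p_a$. If each node $j$ has a score $\phi_j$, the product of $r$ neighbours' scores therefore has conditional mean close to $\mu_a^r$, where $\mu_a=\sum_jp_a(j)\phi_j$. We only need scores that make the $\mu_a$ distinct, and a rough partition of half the nodes provides them.

Assign each node independently to $I$ or $J$ with equal probabilities, using the same split in both layers. Write $\|E\|_\square=\max y^\top Ex$, the maximum being over sign vectors. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors with $y^\top Ex\ge c_0\|E\|_\square$, for an absolute constant $c_0>0$.

**Algorithm 1 (Covariates for one layer).**

1. Set $A_0=A_{JJ}$. For $t=0,\dots,K-1$, find Alon–Naor vectors $x,y$ for $A_t$ and set
$$A_{t+1}=A_t-\frac{A_txy^\top A_t}{y^\top A_tx},$$
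with $A_{t+1}=0$ if $A_t=0$. Let $\widehat P=A_0-A_K$.
2. Normalize the rows of $\widehat P$ in $\ell_1$ and weight them by their original $\ell_1$ norms. Solve weighted $K$-medians in $\ell_1$ by searching over all choices of $K$ normalized rows as centres. Call the resulting partition $z:J\to[K]$.
3. For each $\zeta\in\{1/K^3,2/K^3,\dots,1\}$, let $\phi_j=\zeta^{z(j)}$ on $J$ and $\phi_j=0$ on $I$. For $i\in I$, let $X_{i,r}$ be the average of $\prod_{j\in S}\phi_j$ over all $r$-subsets $S$ of the neighbours of $i$ in the whole graph. Set $X_{i,r}=0$ if $k_i<r$.
4. Compute $\widehat h_r=\frac2n\sum_{i\in I}\mathbf 1\{2K\le k_i\le k_{\max}\}X_{i,r}$ and $\widehat{\mathsf H}_j=(\widehat h_{r+r'+j})_{0\le r,r'<K}$ for $j=0,1$. Keep the $\zeta$ that maximizes $\det\widehat{\mathsf H}_0$. Let $\widehat\mu_1,\dots,\widehat\mu_K$ be the real parts of the eigenvalues of $\widehat{\mathsf H}_1\widehat{\mathsf H}_0^{-1}$.
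5. Return $X_i=(X_{i,0},\dots,X_{i,K-1})^\top$ and $\widehat V=(\widehat\mu_a^{\,r})_{0\le r<K,\,a\in[K]}$.

Step 1 is Gaussian elimination with pivots chosen in the norm $\|\cdot\|_\square$. Step 2 follows Gao et al. (2018), and Step 4 is the classical method of moments (Lindsay, 1989).

### 2.3 Mismatch estimation using the covariates

For a weight $g$ supported on $\{K,\dots,k_{\max}\}^2$, define
$$Y=\frac2n\sum_{i\in I}g\big(k_i^{(1)},k_i^{(2)}\big)X_i^{(1)}X_i^{(2)\top},\qquad \widehat\Gamma=(\widehat V^{(1)})^{-1}Y(\widehat V^{(2)})^{-\top}.\tag{1}$$
We set $\widehat\Gamma=0$ if a required inverse does not exist. The estimate $\widehat q$ is $1-\max_\kappa\sum_a\widehat\Gamma_{a\kappa(a)}$, clipped to $[0,1]$.

A good weight has mean close to one at all admissible degrees, although it vanishes at small counts. Put
$$m(k)=\max_{\lambda\in[d,D]}\mathrm{po}_\lambda(k),\qquad\|f\|_m^2=\sum_kf(k)^2m(k).$$

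**Algorithm 2 (Mismatch estimation with $M$ levels).**

1. Apply Algorithm 1 to both layers.
2. For $j=1,\dots,M$, put $\tau=j/(M+2)$. Let $g_j$ minimize
$$\max_{\lambda\in[d,D]}\Big|1-\sum_kf(k)\mathrm{po}_\lambda(k)\Big|+n^{-\tau/2}\|f\|_m\tag{2}$$
over $f$ supported on $\{K,\dots,k_{\max}\}$. Let $g_0=0$.
3. Return $\widehat\Gamma$ and $\widehat q$ for the weight
$$g(k,k')=\sum_{j=1}^M\{g_j(k)-g_{j-1}(k)\}\,g_{M+1-j}(k').\tag{3}$$

A plain product of two weights would divide the available variance between the layers. The combination (3), due to Smolyak (1963), avoids this loss.

Program (2) is convex. Its maximum can be restricted to a grid of mesh $n^{-2}$, because the derivative in $\lambda$ is at most $\|f\|_m/\sqrt d$. For fixed $K$ and $M$, the procedure therefore runs in polynomial time.

## 3 Theoretical Analysis

### 3.1 Assumptions

Fix $K\ge2$ and $0<\gamma\le1/(2K)$.

**Assumption 1.** Every layer satisfies the following.

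(i) $|\mathcal I_a|\ge\gamma n$ and $\gamma\le B_{ab}\le1$ for all $a,b$.

(ii) $\|p_a-p_b\|_1\ge\gamma$ for $a\ne b$.

(iii) $\bar\lambda\ge d_0$, where $d_0=d_0(K,\gamma)\ge1$ is a sufficiently large constant.

**Assumption 2.** In every layer, $d\le\lambda_i\le D$ for all $i$.

The matrices $B^{(l)}$ may be singular or disassortative, and entire communities may have vanishing degrees. The degrees may depend arbitrarily on the memberships in all layers. We study
$$\mathcal R_n(d,D)=\inf_{\widehat q}\ \sup\ \mathbb E|\widehat q-q|.$$
The supremum is over parameters satisfying both assumptions, and the estimator may use all $L$ layers.

### 3.2 Theoretical guarantees for the covariates

Let $N$ and $N'$ be independent Poisson variables with means $\lambda$ and $\lambda'$. Define
$$\bar g(\lambda,\lambda')=\mathbb E\,g(N,N'),\qquad b(g)=\max|1-\bar g|,\qquad\sigma(g)^2=\max\mathbb E\,g(N,N')^2,$$
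with maxima over $[d,D]^2$. The oracle counterpart of $\widehat\Gamma$ is
$$\Gamma^g_{ab}=\frac2n\sum_{i\in I\cap\mathcal I_a^{(1)}\cap\mathcal I_b^{(2)}}\bar g\big(\lambda_i^{(1)},\lambda_i^{(2)}\big).$$
Let $\mathrm{dist}$ be the largest entrywise difference between two tables, minimized over row and column permutations and capped at one.

**Theorem 1 (Properties of the covariates).** *Suppose Assumptions 1–2 hold with $n^{-o(1)}\le d\le D\le n^{o(1)}$. Uniformly over deterministic weights $g$ supported on $\{K,\dots,k_{\max}\}^2$ with $b(g)\le1$,*
$$\mathbb E\,\mathrm{dist}(\widehat\Gamma,\Gamma^g)\le n^{-1/2+o(1)}\{1+\sigma(g)\}.$$
*Consequently, $\mathbb E\,\mathrm{dist}(\widehat\Gamma,\Gamma)$ and $\mathbb E|\widehat q-q|$ are at most $Cb(g)+n^{-1/2+o(1)}\{1+\sigma(g)\}$.*

The pilot partition may misplace a constant fraction of the nodes. These mistakes do not enter the bias term.

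### 3.3 Minimax exponents under wide degree heterogeneity

**Definition 1.** For $c>0$, let $\mathcal U_c$ be the set of subharmonic functions $u$ on $\{s\in\mathbb C:\Re s>0\}$ such that
$$u(s)\le-c\,\Re s\ \text{ everywhere},\qquad u(s)\le-\tfrac12-\tfrac c2\big(1-|1-s|^2\big)\ \text{ if }|1-s|\le1.$$
Define
$$\Psi(c)=\min\Big\{\tfrac12,\ \inf_{u\in\mathcal U_c}\ \inf_{s\in(0,\infty)}\{-u(s)\}\Big\}.$$

**Lemma 1 (The exponent).** *The function $\Psi$ is positive, continuous and nondecreasing. For $c\le1/(\pi^2+4)$,*
$$\Psi(c)=\frac2\pi\int_0^{\pi\sqrt c}\sqrt{1-t^2}\,dt.\tag{4}$$
*The constant $c_*=\min\{c:\Psi(c)=1/2\}$ satisfies $0.077<c_*\le\pi^{-2}$.*

Formula (4) covers all exponents up to $0.4637$. We have not found a closed form for the remaining exponents or for $c_*$.

**Theorem 2 (Wide heterogeneity).** *Consider Assumptions 1–2 with $\log n\ll D\le n^{o(1)}$.*

*(i) If $1/\log n\ll d\ll\log n$, then $\mathcal R_n(d,D)=\exp\{-(2+o(1))\sqrt{d\log n}\}$.*

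*(ii) If $d/\log n\to c\in(0,c_*)$, then $\mathcal R_n(d,D)=n^{-\Psi(c)+o(1)}$.*

*(iii) If $d/\log n\to c\in[c_*,\infty)$, then $\mathcal R_n(d,D)\le n^{-1/2+o(1)}$.*

*(iv) If $d=O(1/\log n)$, then $\liminf_n\mathcal R_n(d,D)>0$.*

*In (i)–(iii), Algorithm 2 with fixed $M$ attains the upper bound with its exponent multiplied by $M/(M+2)$.*

Part (i) allows $d\to0$. The mismatch is then consistently estimable even if almost every node of some community is isolated. For constant $d$, the error is much smaller than $(\log n)^{-2}$. So when both sets of assumptions hold, the unknown term in the bound of Shen and Wang can be estimated with negligible error.

Part (iii) starts far below the degree $\log n$ at which isolated nodes disappear. We claim no lower bound in this part. The lower bounds in the other parts hold even if the connectivity matrices and the memberships of layer 2 are known.

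The proof idea is to consider the Laplace transform of the difference between two degree distributions. It decays like $e^{-d\Re s}$, because all degrees are at least $d$. If the data cannot distinguish the two distributions, its derivative is also small on the disc $|1-s|\le1$. These are the two constraints in Definition 1. The difference in mismatch is proportional to the integral of this derivative along the positive axis.

### 3.4 Minimax exponent with bounded degrees

**Theorem 3 (Bounded degrees).** *Consider Assumptions 1–2 with constants $0<d<D$ and $D>d_0$. Then*
$$\mathcal R_n(d,D)=\left(\frac{\sqrt D-\sqrt d}{\sqrt D+\sqrt d}\right)^{(1+o(1))\log n/\log\log n}.$$
*Algorithm 2 with fixed $M$ attains this bound with its exponent multiplied by $M/(M+2)$.*

If $d=D$, a rescaled indicator weight has $b(g)=0$, and Theorem 1 gives an error of $n^{-1/2+o(1)}$. Thus, at bounded degree, any fixed amount of unknown degree heterogeneity rules out every polynomial rate.

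## 4 Testing for a common partition

Testing $q=0$ needs no extrapolation, because an empty cell of $\Gamma$ stays empty under any weighting. Use (1) with $g$ equal to the indicator of $\{K,\dots,k_{\max}\}^2$. Reject when
$$\min_\kappa\sum_a\sum_{b\ne\kappa(a)}\widehat\Gamma_{ab}>n^{-1/2+\epsilon/2}.$$

**Theorem 4 (Testing).** *Suppose Assumptions 1–2 hold with $n^{-o(1)}\le d\le D\le n^{o(1)}$, and fix $\epsilon\in(0,1/2)$. For testing $q=0$ against $q\ge n^{-1/2+\epsilon}$, both error probabilities tend to zero uniformly.*

## Supplemental Materials

The constant $C$ may change from line to line and does not depend on $n$. Asymptotic inequalities are understood for large $n$. We use the bound $\mathbb P\{\mathrm{Poisson}(\lambda)\ge k\}\le e^{-k}$ for $k\ge8\lambda$.

### S1 Proof of Theorem 1

With $S=\sum_j\theta_j$, we have $p_a(j)\le\theta_j/(\gamma S)$, $\lambda_j\ge\gamma\theta_jS$ and $n\bar\lambda\le S^2$. Hence
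$$p_a(j)\le\frac{\lambda_j}{\gamma^2n\bar\lambda},\qquad \max_{a,j}p_a(j)+\max_{i,j}P_{ij}\le n^{-1+o(1)}.\tag{5}$$

**Step 1: the split.** By Hoeffding's inequality, the following hold in both layers with probability $1-O(1/n)$:

- $p_a(J\cap\mathcal I_b)=p_a(\mathcal I_b)/2+o(1)$ for all $a,b$;
- $\frac2n|I\cap\mathcal I_a^{(1)}\cap\mathcal I_b^{(2)}|=\Gamma_{ab}+O(\sqrt{\log n/n})$ for all $a,b$.

Fix such a split. Row $j$ of $P_{JJ}$ is $\lambda_j^Jp^J_{\pi(j)}$, where $p_a^J$ is $p_a$ conditioned on $J$ and $\lambda_j^J=(1/2+o(1))\lambda_j$. All profiles are proportional to $\theta$ within each community, so their distances depend only on the masses they give to the communities. Thus $\|p_a^J-p_b^J\|_1\ge\gamma-o(1)$.

**Step 2: the pilot matrix.** For fixed sign vectors, $y^\top(A_{JJ}-\mathbb EA_{JJ})x$ is a sum of independent terms bounded by 2, with variance at most $2n\bar\lambda$. Bernstein's inequality and a union bound over $4^n$ pairs give
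$$\|A_{JJ}-P_{JJ}\|_\square\le Cn\sqrt{\bar\lambda}$$
with probability at least $1-e^{-n}$. The diagonal of $P$ is negligible by (5).

Let $e_t$ be the $\|\cdot\|_\square$-distance from $A_t$ to the matrices of rank at most $K-t$. We claim that $e_{t+1}\le Ce_t$. We may assume $A_t\neq0$, and we use the inequality $\|Exy^\top E'\|_\square\le\|E\|_\square\|E'\|_\square$.

If $e_t>c_0\|A_t\|_\square/2$, then $e_{t+1}\le\|A_{t+1}\|_\square\le(1+1/c_0)\|A_t\|_\square\le Ce_t$. Otherwise, consider the map $E\mapsto E-Exy^\top E/(y^\top Ex)$ on the ball of radius $c_0\|A_t\|_\square/2$ around $A_t$. Its denominator is at least $c_0\|A_t\|_\square/2$ there, so it is $C$-Lipschitz. It lowers rank, since it adds $x$ to the kernel. Applying it to a nearest matrix of rank at most $K-t$ proves the claim.

It follows that $\|A_K\|_\square=e_K\le Cn\sqrt{\bar\lambda}$. So $E=\widehat P-P_{JJ}$ has rank at most $2K$ and satisfies $\|E\|_\square\le Cn\sqrt{\bar\lambda}$. By Auerbach's lemma, its row space has a basis $v_t$ of $\ell_1$-unit vectors whose dual functionals are given by vectors $x_t\in[-1,1]^J$. Each row equals $\sum_t(E_jx_t)v_t$. Hence
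$$\mathcal E:=\sum_j\|E_j\|_1\le2K\|E\|_\square\le Cn\sqrt{\bar\lambda}.$$

**Step 3: the scores.** In any norm,
$$\max(\|v\|,\|v'\|)\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le2\|v-v'\|.$$
The true profiles therefore have $K$-medians cost at most $2\mathcal E$. Restricting the centres to data points at most doubles the optimal cost. Let $o_1,\dots,o_K$ be the chosen centres. The weights differ from the $\lambda_j^J$ by at most $\mathcal E$ in total, so the triangle inequality gives
$$\sum_{j\in J}\lambda_j^J\,\|o_{z(j)}-p^J_{\pi(j)}\|_1\le8\mathcal E.$$

Assign each cluster to the community whose profile is nearest to its centre. For a wrongly assigned node, the distance in this sum is at least $\gamma/3$. By (5), these nodes have $p_a$-mass at most $C/\sqrt{\bar\lambda}$ for every $a$. Choose $d_0$ so that this is at most $\gamma/20$. Then, for $a\ne b$,
$$\sum_{t=1}^K\big|p_a(z^{-1}(t))-p_b(z^{-1}(t))\big|\ge\gamma/2-o(1)-4\gamma/20\ge\gamma/4.$$

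Thus $\prod_{a<b}(\mu_a-\mu_b)$ is a nonzero polynomial in $\zeta$ of degree less than $K^3$. Its coefficients range over a compact set that excludes zero. At some grid point its absolute value is therefore at least a constant $c_1(K,\gamma)>0$.

**Step 4: means and variances.** Condition on the split and on $A_{JJ}$ in both layers. The rows indexed by $I$ keep their original law. Let $i\in I\cap\mathcal I_a$ and $k\le k_{\max}$. By (5), the probability that the neighbourhood of $i$ is a given $k$-set $W\not\ni i$ is
$$\{1+O(n^{-1+o(1)})\}\,e^{-\lambda_i}\lambda_i^k\prod_{j\in W}p_a(j).$$
Also, $k$ independent draws from $p_a$ are distinct and avoid $i$ with probability $1-O(n^{-1+o(1)})$. Hence, for $r\le k$,
$$\mathbb E[\mathbf 1\{k_i=k\}X_{i,r}]=\mathrm{po}_{\lambda_i}(k)\{\mu_a^r+O(n^{-1+o(1)})\}.$$
Put $V=(\mu_a^r)_{r,a}$. By independence of the layers, for fixed values of $\zeta$,
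$$\mathbb EY=V^{(1)}\Gamma^gV^{(2)\top}+O\big(n^{-1+o(1)}\sigma(g)\big).$$

Each summand of an entry of $Y$ has second moment at most $2\sigma(g)^2$. The summands for $i\ne j$ are independent given $(A^{(1)}_{ij},A^{(2)}_{ij})$, and this pair is nonzero with probability at most $n^{-1+o(1)}$. Their conditional means are at most $n^{o(1)}\sigma(g)$ in absolute value, because
$$\mathbb P(k_i=k\mid A_{ij}=1)\le2\,\mathrm{po}_{\lambda_i}(k-1)\le\frac{2k_{\max}}d\,\mathrm{po}_{\lambda_i}(k).$$
Their covariance is thus at most $n^{-1+o(1)}\sigma(g)^2$. The same bound follows for the variance of each entry of $Y$.

The same argument shows that $\widehat h_r$ estimates $\sum_a\alpha_a\mu_a^r$ with mean error $n^{-1/2+o(1)}$, where
$$\alpha_a=\frac2n\sum_{i\in I\cap\mathcal I_a}\mathbb P\{2K\le\mathrm{Poisson}(\lambda_i)\le k_{\max}\}\ge n^{-o(1)}.$$
Let $Z$ be the largest deviation of these statistics from their targets, over all grid values. There are boundedly many of them, so $\mathbb EZ\le n^{-1/2+o(1)}\{1+\sigma(g)\}$.

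**Step 5: inversion.** The target Hankel matrices satisfy
$$\det\mathsf H_0=\prod_a\alpha_a\prod_{a<b}(\mu_a-\mu_b)^2,\qquad\mathsf H_1\mathsf H_0^{-1}=V\operatorname{diag}(\mu)V^{-1}.$$
The $\alpha_a$ do not depend on $\zeta$. So there is a sequence $t_n=n^{-o(1)}$ such that the following holds when $Z\le t_n$. The selected $\zeta$ has $|\det V|\ge c_1/2$, whence $\|V^{-1}\|\le C$ and $\|\mathsf H_0^{-1}\|\le n^{o(1)}$. The Bauer–Fike theorem then gives $|\widehat\mu_a-\mu_a|\le n^{o(1)}Z$ after relabelling. Since $\Gamma^g$ is bounded, $\mathrm{dist}(\widehat\Gamma,\Gamma^g)\le n^{o(1)}Z$.

When $Z>t_n$, the last inequality holds because $\mathrm{dist}\le1$. Taking expectations proves the first claim. The second follows from $|\Gamma^g_{ab}-\Gamma_{ab}|\le2b(g)+O(\sqrt{\log n/n})$ and the fact that $q$ is Lipschitz in $\Gamma$. ∎

### S2 Reduction to a scalar problem

For a real signed measure $\Delta$ on $[d,D]$, let $\|\Delta\|$ be its total variation and $\langle\Delta\rangle$ its total mass. Put $\Delta_k=\int\mathrm{po}_\lambda(k)\,\Delta(d\lambda)$, and define
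$$\omega_j(\varepsilon;d,D)=\sup\Big\{\langle\Delta\rangle:\ \|\Delta\|\le1,\ \sum_{k\ge j}\frac{\Delta_k^2}{m(k)}\le\varepsilon^2\Big\}.$$
Here $m$ is always computed for the interval in question. The maximum defining $m(k)$ is attained in the set $\mathcal N$ consisting of the endpoints and the integers between them. Note that $|\mathcal N|\le D+2$.

We treat three regimes, each with a target rate $r_n$.

- **(R1)** The conditions of Theorem 2(i), with $r_n=e^{-2\sqrt{d\log n}}$.
- **(R2)** The conditions of Theorem 2(ii) or (iii), with $r_n=n^{-\Psi(c)}$.
- **(R3)** The conditions of Theorem 3, with $r_n=\varrho^{\log n/\log\log n}$ and $\varrho=(\sqrt D-\sqrt d)/(\sqrt D+\sqrt d)$.

**Lemma 2.** *In each regime, $\omega_K(n^{-\tau/2};d,D)\le r_n^{\tau+o(1)}$ for every fixed $\tau\in(0,1)$.*

**Lemma 3.** *Consider any regime, with $c<c_*$ in (R2). For every $\delta>0$ there are a constant $\epsilon\in(0,1)$ and intervals $[d',D']$ with*
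$$d'\ge(1+\epsilon)d,\qquad(1+\epsilon)d_0\le D'\le D,\tag{6}$$
*such that $\omega_1(n^{-1/2-\epsilon};d',D')\ge r_n^{1+\delta}$.*

**Lemma 4.** *If $D\le n^{o(1)}$ and (6) holds for a constant $\epsilon\in(0,1)$, then*
$$\mathcal R_n(d,D)\ge\frac{\epsilon}{C}\,\omega_1(n^{-1/2-\epsilon};d',D')-n^{-1/2}.$$

**Proof of Theorems 2 and 3.** The first term of (2) equals $\sup_{\|\Delta\|\le1}\{\langle\Delta\rangle-\sum_kf(k)\Delta_k\}$. The set of such $\Delta$ is convex and weak-* compact. By the minimax theorem, the infimum of (2) over all $f$ supported on $\{k\ge K\}$ equals $\omega_K(n^{-\tau/2};d,D)$.

A near-minimizer has $\|f\|_m\le2\sqrt n$. By Cauchy–Schwarz, truncating it at $k_{\max}$ costs at most $2\sqrt n\,e^{-k_{\max}/2}$, which is negligible. Put $\beta_j(\lambda)=1-\sum_kg_j(k)\mathrm{po}_\lambda(k)$. Lemma 2 gives
$$\max_{[d,D]}|\beta_j|\le r_n^{j/(M+2)+o(1)},\qquad\|g_j\|_m\le n^{o(1)}(\sqrt n\,r_n)^{j/(M+2)}.$$

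For the weight (3), telescoping gives
$$1-\bar g(\lambda,\lambda')=\beta_M(\lambda)+\sum_{j=1}^M\{\beta_{j-1}(\lambda)-\beta_j(\lambda)\}\,\beta_{M+1-j}(\lambda').$$
Hence $b(g)\le r_n^{M/(M+2)+o(1)}$. Since $\sqrt n\,r_n\ge1$, we also have $\sigma(g)\le n^{o(1)}(\sqrt n\,r_n)^{(M+1)/(M+2)}$. By Theorem 1, the risk is at most
$$r_n^{M/(M+2)+o(1)}+n^{-1/(2M+4)+o(1)}\,r_n^{(M+1)/(M+2)}=r_n^{M/(M+2)+o(1)}.$$
As $M$ is arbitrary, the upper bounds follow.

The lower bounds follow from Lemmas 3 and 4, since $r_n^{1+\delta}\gg n^{-1/2}$ for small $\delta$ in the cases concerned.

For Theorem 2(iv), suppose that $\mathcal R_n(d,D)\to0$ along a subsequence. Choose $\tilde d\ge d$ in regime (R1), with $\tilde d\log n\to\infty$ so slowly that $\sqrt{\tilde d\log n}=o(\log\{1/\mathcal R_n(d,D)\})$ on that subsequence. Then $\mathcal R_n(\tilde d,D)\le\mathcal R_n(d,D)$ contradicts part (i). ∎

### S3 Proof of Lemma 4

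**The priors.** Reserve $n_0=\lfloor\epsilon n/(8K)\rfloor$ test nodes. Divide the other nodes as evenly as possible among the communities, and give them weight $\xi_i=D'$. Each test node will have label 1 or 2 and a weight $\xi_i\in[d',D']$. Put $\Xi_a=\sum_{i\in\mathcal I_a}\xi_i$ and $v=(1-\epsilon/4)nD'/K$. For every such configuration,
$$1+\epsilon/8\le\Xi_a/v\le1+\epsilon.\tag{7}$$

With $R=(I_K+\mathbf 1\mathbf 1^\top)/(K+1)$, set
$$P_{ij}=vR_{ab}\frac{\xi_i\xi_j}{\Xi_a\Xi_b},\qquad i\in\mathcal I_a,\ j\in\mathcal I_b.$$
This is a degree-corrected model with $B=(I_K+\mathbf 1\mathbf 1^\top)/2$. It has $\lambda_i=v\xi_i/\Xi_a$, $\bar\lambda=(1-\epsilon/4)D'$ and $\|p_a-p_b\|_1=2/(K+1)$. By (6) and (7), both assumptions hold.

In every layer other than layer 1, give the test nodes label 1 and weight $D'$. Then $nq$ is the number of test nodes with label 2 in layer 1.

Let $\Delta$ be feasible for $\omega_1(n^{-1/2-\epsilon};d',D')$, and define the probability measure
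$$\nu=\tfrac12|\Delta|+\big(1-\tfrac12\|\Delta\|\big)\mathrm{Unif}(\mathcal N).$$
Under prior $\pm$, the test nodes of layer 1 draw their labels and weights independently. The law is $\frac12(\nu\pm\Delta/2)$ on label 1 and $\frac12(\nu\mp\Delta/2)$ on label 2. The two prior means of $q$ differ by $n_0|\langle\Delta\rangle|/(2n)$. Under each prior, the standard deviation of $q$ is at most $n^{-1/2}$.

**An auxiliary experiment.** Observe independent counts $N_i\sim\mathrm{Poisson}(\xi_i)$, and the label of every node with $N_i\ge1$. The probability of a zero count is the same under both priors. Since $\nu_k\ge m(k)/(2|\mathcal N|)$, the squared Hellinger distance for one test node is at most
$$\sum_{k\ge1}\frac{\Delta_k^2}{2\nu_k}\le(D'+2)\,n^{-1-2\epsilon}.$$
The two laws of the whole auxiliary observation are therefore at total variation distance $o(1)$.

**Simulating the network.** For each community $a$, list its nodes with multiplicities $N_i$, in uniformly random order. This uses only the auxiliary observation. Given the parameters, the list is an i.i.d. sample from $(\xi_i/\Xi_a)_{i\in\mathcal I_a}$, with an independent $\mathrm{Poisson}(\Xi_a)$ length.

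Create $\mathrm{Poisson}(vR_{ab})$ edges between communities $a<b$, and $\mathrm{Poisson}(vR_{aa}/2)$ edges within community $a$. Read their endpoints successively from the lists. The demand on each list has mean $v$ and variance at most $2v$. By (7), all lists suffice with probability $1-o(1)$.

With unlimited lists, the edge multiplicities would be independent $\mathrm{Poisson}(P_{ij})$ variables. Delete loops and merge parallel edges. The resulting edge probabilities are $1-e^{-P_{ij}}$, and the squared Hellinger distance from the Bernoulli model is at most $C\sum_{i<j}P_{ij}^3=o(1)$.

Thus one parameter-free procedure simulates layer 1 up to total variation $o(1)$, uniformly over configurations. The two mixture laws of the data are at distance $o(1)$, and Le Cam's two-point inequality proves the lemma. ∎

### S4 Proof of Lemma 1

For $c<c'$ we have $\mathcal U_{c'}\subset\mathcal U_c$ and $(c'/c)\,\mathcal U_c\subset\mathcal U_{c'}$. Hence
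$$\Psi(c)\le\Psi(c')\le(c'/c)\Psi(c),\tag{8}$$
which gives monotonicity and continuity.

The map $w=1/s$ sends the part of the half-plane outside the disc $|1-s|\le1$ onto the strip $0<\Re w<1/2$. The function $\Re\cot\pi w$ is nonnegative in the strip, and it vanishes on both edges except at the pole $w=0$. The function $\chi(w)=1/w-\pi\cot\pi w$ is bounded and analytic on the closed strip. Its real part is zero on the left edge and lies in $[0,2]$ on the right edge. The maximum principle gives
$$0\le\Re\chi(w)\le4\,\Re w.\tag{9}$$

Put $G(w)=w+c\pi\cot\pi w$. For $u\in\mathcal U_c$, the function $u(1/w)+\Re G(w)$ is subharmonic in the strip. It is at most $\Re w$ by (9), and at most zero on the right edge. The maximum principle for functions bounded above gives
$$u(1/w)\le-\Re G(w)\le-\Re w\qquad\text{in the strip.}\tag{10}$$

For $c\le\pi^{-2}$, the minimum of $G$ on $(0,1/2]$ occurs where $\sin\pi w=x:=\pi\sqrt c$. Its value is $(\arcsin x+x\sqrt{1-x^2})/\pi$, which is the right side of (4). Since $u\le-1/2$ on $(0,2]$, this value is a lower bound for $\Psi(c)$. In particular, $\Psi>0$ and $\Psi(\pi^{-2})=1/2$.

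Now let $c\le c_2:=1/(\pi^2+4)$. Define $u(s)=-\Re G(1/s)$ outside the disc, and $u(s)=-\frac12-\frac c2(1-|1-s|^2)$ inside it. This function is continuous, harmonic outside and subharmonic inside. At the boundary point with $w=1/2+iy$, its outward normal derivative from the inside is $c$. From the outside it is
$$|w|^2\Big(1-\frac{c\pi^2}{\cosh^2\pi y}\Big)\ge\frac{1-c\pi^2}4\ge c.$$
So $u$ is subharmonic.

Moreover $u+c\,\Re s\le0$. Outside the disc this follows from (9) and $c\le1/4$. Inside, $u+c\,\Re s=-\frac12+\frac c2|s|^2\le0$. Hence $u\in\mathcal U_c$, which proves (4).

Finally, $\Psi(c_2)=0.4637\ldots$, and (8) gives $c_*\ge c_2/\{2\Psi(c_2)\}>0.077$. ∎

### S5 Proof of Lemma 2

Let $\Delta$ be feasible and put $H(s)=\int\lambda^Ke^{-\lambda s}\Delta(d\lambda)$. Then
$$\langle\Delta\rangle=\int_0^\infty\frac{s^{K-1}}{(K-1)!}H(s)\,ds,\tag{11}$$
and, for $\Re s>0$,
$$|H(s)|\le C\min\{D,\ d+1/\Re s\}^Ke^{-d\Re s}.\tag{12}$$

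Write $(k)_K$ for the falling factorial. We have $H(1-z)=\sum_{k\ge K}(k)_K\Delta_kz^{k-K}$. For $t\in[0,1]$ and $\lambda\in[d,D]$,
$$\sum_{k\ge K}(k)_K^2\,\mathrm{po}_\lambda(k)t^{k-K}=\lambda^Ke^{-\lambda(1-t)}\sum_{j\ge0}(j+K)_K\,\mathrm{po}_{\lambda t}(j)\le CD^{2K}e^{-d(1-t)}.$$
Apply Cauchy–Schwarz with $t=|z|^2$ and $m\le\sum_{\lambda\in\mathcal N}\mathrm{po}_\lambda$. This gives
$$|H(1-z)|\le CD^{K+1}n^{-\tau/2}e^{-d(1-|z|^2)/2},\qquad|z|\le1.\tag{13}$$

**Regime (R1).** Put $T=\tau^2\log n$ and $s_0=\sqrt{T/d}$. The function
$$\Phi(w)=H(1/w)\,e^{Tw+d/w}(1+s_0w)^{-2K}$$
is bounded and analytic on $1/T\le\Re w\le1/2$.

On the left edge, $1/\Re(1/w)=ds_0^2|w|^2$, so (12) gives $|\Phi|\le Cd^K$. On the right edge, (13) gives $|\Phi|\le n^{-(\tau-\tau^2)/2+o(1)}\le d^K$. By the maximum principle,
$$|H(s)|\le Cd^K(1+s_0/s)^{2K}e^{-ds-T/s}$$
for real $s\in[2,T]$. For $s>T$ this follows directly from (12), because $dT\ge1$.

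Insert this bound in (11), substitute $s=s_0t$, and use (13) on $[0,2]$. With $\Lambda=\sqrt{dT}\to\infty$,
$$|\langle\Delta\rangle|\le n^{-\tau/2+o(1)}+C\Lambda^K\int_0^\infty t^{K-1}(1+1/t)^{2K}e^{-\Lambda(t+1/t)}dt\le C\Lambda^Ke^{-2\Lambda}=r_n^{\tau+o(1)}.$$

**Regime (R2).** For large $n$, $d/(\tau\log n)\ge c$. By (12) and (13),
$$u=\frac1{\tau\log n}\log\frac{|H|}{CD^{K+1}}$$
belongs to $\mathcal U_c$, unless $H\equiv0$. Thus $|H(s)|\le n^{o(1)}\min\{n^{-\tau\Psi(c)},e^{-ds}\}$ for $s>0$. Now (11) gives the claim.

**Regime (R3).** Fix $\tau'<\tau$ and let $N=\lfloor\tau'\log n/\log\log n\rfloor$. The function $\lambda^{-K}e^\lambda$ is analytic inside the ellipse that has foci $d,D$ and passes through $0$. By Bernstein's approximation theorem, a polynomial $p$ of degree $N$ approximates it on $[d,D]$ within $\varrho^{N+o(N)}$. As $p$ is bounded on this fixed interval, its coefficients are at most $C^N$.

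For $k\ge K$, the bound $m(k)\le D^k/k!$ gives
$$\Big|\int\lambda^ke^{-\lambda}\Delta(d\lambda)\Big|=k!\,|\Delta_k|\le n^{-\tau/2}\sqrt{k!\,D^k}.$$
Comparing $1$ with $\lambda^Ke^{-\lambda}p(\lambda)$, we obtain
$$|\langle\Delta\rangle|\le\varrho^{N+o(N)}+n^{-\tau/2}C^N\sqrt{(N+K)!}=r_n^{\tau'+o(1)}+n^{-(\tau-\tau')/2+o(1)}.$$
The second term is negligible. Let $\tau'\uparrow\tau$. ∎

### S6 Proof of Lemma 3

Fix $\tau\in(1,2)$, to be taken close to one.

**Regime (R3).** Take $d'=\tau d$, $D'=D$ and $N=\lceil\tau\log n/\log\log n\rceil$. Let $\varrho'$ be the value of $\varrho$ for $[d',D]$. By Chebyshev's extremal theorem, a polynomial of degree at most $N$ that equals one at zero has supremum norm at least $\varrho'^N$ on $[d',D]$. By the Hahn–Banach theorem, some measure $\Delta'$ with $\|\Delta'\|=1$ annihilates $\lambda,\dots,\lambda^N$ and has $\langle\Delta'\rangle\ge\varrho'^N$.

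Put $\Delta=e^{\lambda-D}\Delta'$. Then $\Delta_k=0$ for $1\le k\le N$, and $|\Delta_k|\le m(k)$ for all $k$. So
$$\sum_{k\ge1}\frac{\Delta_k^2}{m(k)}\le\sum_{k>N}m(k)\le n^{-\tau+o(1)},\qquad\langle\Delta\rangle\ge e^{-D}\varrho'^N-n^{-\tau+o(1)}.$$
Taking $\tau$ close to one and then $\epsilon$ small proves the claim.

**Regimes (R1) and (R2).** Put $T=\tau\log n$. Let $d'=\tau d$ in (R1) and $d'=cT$ in (R2). In both cases $d'/d\to\tau$ and $d'\le T$. Fix a small $\eta>0$. We construct a real function $f$ on $[d',\infty)$ whose Laplace transform $H$ satisfies
$$\int\lambda^{-1}e^{-\eta\lambda/2}|f(\lambda)|\,d\lambda\le1,\tag{14}$$
$$|H(1+\eta-z)|\le\exp\{-T/2+C\eta T-d'(1-|z|^2)/2\}\quad\text{for }|z|\le1,\tag{15}$$
$$\int_\eta^\infty H(s)\,ds\ge r_n^{\tau+C\eta}.\tag{16}$$
Here $C$ does not depend on $\eta$ or $\tau$. We use the fact that $\Re(1/s)\ge1/(2+2\eta)$ when $|s-1-\eta|<1+\eta$.

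*Construction in (R1).* With $s_0=\sqrt{T/d'}$, take
$$H(s)=e^{-d's-T/s}\,\frac{s_0}{(s+s_0)^2}.$$
By the Paley–Wiener theorem, $H$ is the transform of a real $f$ on $[d',\infty)$ with $\|f\|_2^2=1/(4s_0)$. By Cauchy–Schwarz, the left side of (14) is at most $(4s_0d')^{-1/2}$, which tends to zero. The factor $e^{-T/s}$ gives (15), since $d'=o(T)$. Finally, $H$ is positive on $(0,\infty)$, and its integral over $[s_0,(1+\eta)s_0]$ is at least $(\eta/9)e^{-(2+\eta)\sqrt{d'T}}$. This gives (16).

*Construction in (R2).* Choose $u\in\mathcal U_c$ and $s_0>0$ with $u(s_0)>-\Psi(c)-\eta>-1/2$. Then $s_0>2$.

We pass from $u$ to an analytic function as in Demailly (1992), using the theorem of Ohsawa and Takegoshi (1987) in the following form. If $\varphi$ is subharmonic on the unit disc and $\varphi(0)$ is finite, there is a holomorphic $h$ with $|h(0)|^2=e^{\varphi(0)}$ and $\int|h|^2e^{-\varphi}\le C$. The constant is absolute.

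Transfer this to the half-plane by the map $(s-s_0)/(s+s_0)$, multiplying by its derivative. We obtain a holomorphic $h$ with
$$|h(s_0)|^2=\frac{e^{Tu(s_0)}}{4s_0^2},\qquad\int_{\Re s>0}|h|^2e^{-Tu}\le C.$$
By the mean value inequality,
$$|h(s)|^2\le Ct^{-2}\exp\Big\{T\sup_{|s'-s|<t}u(s')\Big\},\qquad0<t\le\Re s.\tag{17}$$
Take $H(s)=h(s)\overline{h(\bar s)}\,(1+s)^{-2}$, which is nonnegative on the positive axis.

Since $Tu\le-d'\Re s$, the mean value inequality for $e^{d's/2}h(s)$ gives $|e^{d's}H(s)|\le C(\Re s)^{-2}|1+s|^{-2}$. Laplace inversion on the line $\Re s=\eta/4$ yields a real $f$ supported on $[d',\infty)$ with $|f(\lambda)|\le C\eta^{-2}e^{\eta\lambda/4}$. As $d'\to\infty$, (14) follows.

For (15), let $s'$ be within $\eta/2$ of $1+\eta-z$ or of its conjugate, so that $|1-s'|\le|z|+2\eta$. If $|1-s'|\le1$, use the definition of $\mathcal U_c$. Otherwise $|z|\ge1-2\eta$, and we use (10). In both cases
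$$u(s')\le-\tfrac12-\tfrac c2(1-|z|^2)+C\eta,$$
and (17) gives (15).

For (16), upper semicontinuity gives $u\le u(s_0)+\eta$ on a fixed disc around $s_0$. By (17) and Cauchy's estimate, $|h'|=O(e^{\eta T/2}|h(s_0)|)$ on a smaller disc. Thus $|h|\ge|h(s_0)|/2$ on a real interval whose length is of order $e^{-\eta T/2}$. Integrating $H$ over this interval gives (16).

*From $H$ to a measure.* Put $\Delta^0(d\lambda)=\lambda^{-1}e^{-\eta\lambda}f(\lambda)\,d\lambda$. Then
$$\langle\Delta^0\rangle=\int_\eta^\infty H(s)\,ds,\qquad\sum_{k\ge1}k\Delta^0_kz^{k-1}=H(1+\eta-z).$$
Let $D'=32T/\eta$, which is at most $D$ for large $n$. For $1\le k\le D'$, apply Cauchy's estimate on the circle $|z|^2=\min(1,k/d')$. By (15) and $k!\le e\sqrt k\,(k/e)^k$,
$$(\Delta_k^0)^2\le e^{-T+C\eta T}\,e\sqrt k\;m(k).$$

Let $\Delta$ be the restriction of $\Delta^0$ to $[d',D'/8]$. By (14), $\|\Delta\|\le1$ and $\|\Delta-\Delta^0\|\le e^{-2T}$. For $1\le k\le D'$ we have $m(k)\ge e^{-d'}/(e\sqrt k)$, so this truncation is negligible. For $k>D'$, use $|\Delta_k|\le m(k)$ to get
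$$\sum_{k>D'}\frac{\Delta_k^2}{m(k)}\le\mathbb P\{\mathrm{Poisson}(D'/8)>D'\}\le e^{-D'}.$$
Altogether,
$$\sum_{k\ge1}\frac{\Delta_k^2}{m(k)}\le n^{-\tau+C\eta+o(1)},\qquad\langle\Delta\rangle\ge r_n^{\tau+C\eta}-n^{-2}.$$
Choose $\tau$ close to one, then $\eta$ small compared with $\tau-1$, and then $\epsilon$ small. ∎

### S7 Proof of Theorem 4

The indicator weight satisfies $n^{-o(1)}\le\bar g\le1$ and $\sigma(g)\le1$. Consider the test statistic with $\Gamma^g$ in place of $\widehat\Gamma$. It is zero when $q=0$. When $q\ge n^{-1/2+\epsilon}$, Step 1 of Section S1 shows that it is at least $n^{-1/2+\epsilon-o(1)}$ with probability $1-o(1)$. By Theorem 1 and Markov's inequality, replacing $\Gamma^g$ by $\widehat\Gamma$ changes it by at most $n^{-1/2+\epsilon/4}$ with probability $1-o(1)$. ∎

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

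Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* 41.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Chen, S., Liu, S. and Ma, Z. (2022). Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.* 50.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1.

Gangrade, A., Venkatesh, P., Nazer, B. and Saligrama, V. (2019). Efficient near-optimal testing of community changes in balanced stochastic block models. *NeurIPS*.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.

Gao, L. L., Witten, D. and Bien, J. (2022). Testing for association in multiview network data. *Biometrics* 78.

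Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Shen, T. and Wang, W. (2026). From multilayer networks to covariates: Layer-specific community detection. arXiv:2603.22838.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

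Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
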